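\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title[Critical NLS: large data stabilization]{Large data stabilization of the quintic defocusing Schr\"odinger equation on closed three-manifolds under geometric control}
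\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the energy-critical defocusing Schr\"odinger equation, with a mass term and the local damping $a(x)\partial_t u$, on an arbitrary closed connected Riemannian three-manifold, or on $\R^3$ with a uniformly smooth and uniformly elliptic metric. The smooth coefficient $a\geq0$ is assumed to satisfy the geometric control condition, with uniform bounds in the case of $\R^3$. We prove that every datum in $H^1$ generates a unique global solution, which is smooth for positive times, and that the energy decays exponentially, uniformly on bounded sets of data. It follows that the undamped equation is exactly controllable in $H^1$ from $\{a>0\}$, in a time depending on the size of the states. The proof uses scale-invariant Strichartz estimates for the damped flow, a counting argument for the concentrations of a solution, and unique continuation based on analyticity in time.
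\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Addressed issue}
We study the stabilization, for data of any size, of the quintic defocusing Schr\"odinger equation
\begin{equation}\label{nls}
i\partial_t w+\Delta w=|w|^4w,\qquad (t,x)\in[0,+\infty)\times M,
\end{equation}
where $\Delta$ is the Laplace--Beltrami operator of a three-dimensional manifold $(M,g)$. This equation is critical for the energy space $H^1(M)$. The substitution $w=e^{it}u$ produces a mass term, and the energy of the resulting equation is
$$
E(u)=\int_M \frac12|\nabla u|^2+\frac12|u|^2+\frac16|u|^6\,dx .
$$

Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira \cite{BCCD} considered the flat space $\R^3$ and the feedback $a(1-\Delta)^{-1}a\,\partial_tu$, with $a=1$ outside a ball. They obtained exponential decay for data which are bounded in $H^1$ and small in $H^{-1}$, and they left global stabilization and global controllability open. Their model was a theorem of Laurent \cite{LaurentKG} on the critical Klein--Gordon equation with damping $a(x)\partial_tu$, which holds on compact three-manifolds and also requires smallness in a weaker norm. These two works lead to the following question.

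\vspace{0.2cm}
\noindent\textbf{Stabilization problem:} Let $\omega\subset M$ satisfy the geometric control condition. Is there a feedback acting in $\omega$ which drives every finite energy solution to rest, whatever the geometry of $M$?
\vspace{0.2cm}

We give a positive answer with the local feedback $a(x)\partial_tu$. The closed-loop system is
\begin{equation}\label{damped}
\left\{
\begin{array}{ll}
i\partial_tu+\Delta u-u-|u|^4u=a(x)\partial_tu,&(t,x)\in[0,+\infty)\times M,\\
u(0)=u_0\in H^1(M),
\end{array}
\right.
\end{equation}
and its energy identity reads
\begin{equation}\label{energy}
E(u(t_2))+\int_{t_1}^{t_2}\!\!\int_M a|\partial_tu|^2\,dx\,dt=E(u(t_1)),\qquad 0\le t_1\le t_2 .
\end{equation}
Replacing $i\partial_t$ by $(i-a)\partial_t$ is Pitaevskii's phenomenological damping for Bose--Einstein condensates (see \cite{CMB}), here localized in space. The next two assumptions are in force throughout the paper.

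\begin{assumption}\label{H1}
Either $(M,g)$ is a smooth, closed, connected Riemannian three-manifold, or $M=\R^3$ and $g\geq c\,\mathrm{Id}$, $c>0$, is a smooth metric whose coefficients are bounded with all their derivatives. The function $a:M\to[0,+\infty)$ is smooth and bounded with all its derivatives.
\end{assumption}

\begin{assumption}[Geometric control]\label{H2}
There are $L,\alpha>0$ such that every geodesic segment of length $L$ meets $\{a\geq\alpha\}$.
\end{assumption}

We put $\omega=\{a>0\}$. On a closed manifold, Assumption \ref{H2} says exactly that every geodesic meets $\omega$, and any open set with this property arises from some $a$.

\subsection{Literature review}
On the flat space $\R^3$, global well-posedness and scattering for \eqref{nls} are due to Bourgain \cite{Bourgain} for radial data and to Colliander, Keel, Staffilani, Takaoka and Tao \cite{CKSTT} in general. On a closed manifold, the Strichartz estimates of Burq, G\'erard and Tzvetkov \cite{BGT} lose derivatives, and the critical theory has been developed for special geometries. Small data were treated on the torus \cite{HTT}, on Zoll manifolds \cite{Herr} and on $\mathbb S^1\times\mathbb S^2$ \cite{HS}, and large data on the torus \cite{IP} and on the sphere \cite{PTW}. Jao \cite{Jao} proved global existence for nontrapping, compactly supported perturbations of the Euclidean metric. For a general closed three-manifold we know of no published well-posedness result for \eqref{nls} in $H^1$, even for small data and short times.

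Large data stabilization of subcritical equations was obtained by Dehman, G\'erard and Lebeau \cite{DGL} on surfaces, and by Laurent \cite{Laurent3} for the cubic equation on some three-manifolds. Both works assume geometric control and a unique continuation property. Loyola \cite{Loyola} has removed the second assumption. Niu and Xiang \cite{NX} have proved global controllability in small time for the cubic equation on the circle. For the critical exponent, besides \cite{BCCD}, local controllability is known in $\R^3$ \cite{BCCD2}; see also \cite{CRZ} for local results in exterior domains.

That a strong localized damping regularizes the linear Schr\"odinger flow was shown by Aloui \cite{Aloui}, for a nonlocal damping of order one; see also Khenissi and Royer \cite{KR}. Linares and Rosier \cite{LR} used a regularizing feedback to solve and stabilize the Benjamin--Ono equation. The damping in \eqref{damped} is of order two and degenerates on $\partial\omega$. It is too strong to be treated as a source term by means of the smoothing it produces.

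\subsection{Main results and heuristics}
By a \emph{solution} on an interval $I$ we mean a function in $C(I;H^1(M))\cap L^4_{loc}(I;L^\infty(M))$ which satisfies the equation in the sense of distributions.

\begin{theorem}\label{main}
Let Assumptions \ref{H1} and \ref{H2} hold. For every $u_0\in H^1(M)$, system \eqref{damped} has a unique solution on $[0,+\infty)$. It is smooth for $t>0$ and satisfies \eqref{energy}. Moreover, there is $\gamma>0$, depending only on $(M,g,a)$, such that for every $E_0>0$ there is $C>0$ with
\begin{equation}\label{decay}
E(u(t))\le Ce^{-\gamma t}E(u_0),\qquad t\geq0,
\end{equation}
whenever $E(u_0)\le E_0$.
\end{theorem}

The second result concerns the original equation, without mass term or damping.

\begin{theorem}\label{control}
Let Assumptions \ref{H1} and \ref{H2} hold, and let $R>0$. There is $T_R>0$ with the following property. If $T\geq T_R$ and $\|w_0\|_{H^1},\|w_1\|_{H^1}\le R$, there is $F\in L^2((0,T)\times M)$, vanishing outside $(0,T)\times\omega$, such that
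$$
i\partial_tw+\Delta w-|w|^4w=F,\qquad w(0)=w_0,
$$
has a unique solution on $[0,T]$, and this solution satisfies $w(T)=w_1$.
\end{theorem}

The proof has three parts. The first is linear. Equation \eqref{damped} is parabolic in $\omega$, and a wave of frequency $N$ reaches $\omega$ in a time of order $1/N$. It is therefore absorbed on the time scale on which Strichartz estimates have no loss. To exploit this we use an interaction Morawetz identity, in which the terms coming from the damping are bounded by the dissipation. Such identities go back to \cite{CKSTT0}. They were used on manifolds in \cite{HTW}, and for bilinear estimates by Planchon and Vega \cite{PV} and Planchon \cite{Planchon}.

The second part is a spacetime bound for large solutions. As in \cite{Bourgain}, a large $L^{10}$ norm forces many concentrations. We group them according to the usual orthogonality relation of profile decompositions \cite{BG,Keraani}. Each group is finite, because it is described by one Euclidean solution. The number of groups is finite, because each takes a fixed share of the initial energy. No induction on the energy is needed. The count relies on an extinction lemma, in the sense of \cite{IP}. Its mechanism is that different frequencies travel at different speeds and so cannot refocus simultaneously. This mechanism appears in \cite{Jao}, where it is attributed to Tataru, and it is the reason why no hypothesis on conjugate points is required.

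The third part shows that a bounded complete trajectory which dissipates no energy is zero. We first prove that it is analytic in time, following the strategy of Hale and Raugel \cite{HR}, Joly and Laurent \cite{JL} and Loyola \cite{Loyola}. The smoothing effect allows a short direct argument.

\begin{remark} Some comments on the scope of these results are in order.
\begin{itemize}
\item[i.] The assumptions cover the geometric setting of \cite{BCCD}. They also allow trapped geodesics and conjugate points, provided Assumption \ref{H2} holds.
\item[ii.] For the unknown $w=e^{it}u$, Theorem \ref{main} says that \eqref{nls} itself is stabilized by the feedback $a(x)(\partial_tw-iw)$.
\item[iii.] Geometric control cannot be omitted in general. If $a$ vanishes near the great circle $\{x_3=x_4=0\}$ of $\mathbb S^3$, the harmonics $(x_1+ix_2)^n$ are exponentially small on $\supp a$, and the linearized equation is not exponentially stable.
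\item[iv.] Our feedback is not that of \cite{BCCD}. We prove nothing about that feedback, or about the damping $ia(x)u$ alone. The constants $C$ and $T_R$ depend on the size of the data, and manifolds with boundary are not treated.
\end{itemize}
\end{remark}

\subsection{Structure of the work}
Section \ref{sec2} contains the Strichartz estimates for the damped linear flow, and Section \ref{sec3} the large data bound. Theorems \ref{main} and \ref{control} are proved in Sections \ref{sec4} and \ref{sec5}. Appendix \ref{apA} derives the local Cauchy theory from Section \ref{sec2}. Appendix \ref{apB} proves the two propagation results stated at the start of Section \ref{sec2}, and uses nothing that follows them.

\section{The damped linear flow}\label{sec2}

\subsection{Smoothing and extinction}
Set
$$
P=1-\Delta,\qquad f(u)=|u|^4u,\qquad m=\frac1{a-i}=\frac{a+i}{1+a^2},\qquad A=-mP,
$$
so that \eqref{damped} becomes $\partial_tu=Au-mf(u)$. We use the norms $\|\phi\|_{H^s}=\|P^{s/2}\phi\|_{L^2}$ and write $L^qL^r$ for $L^q_tL^r_x$. The distance on $M$ is $d$, and $r_0\in(0,1]$ is a fixed radius, small with respect to the injectivity radius and the curvature.

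Consider $A$ as an operator on $H^1$ with domain $H^3$. Since $\re m=a|m|^2$,
\begin{equation}\label{diss}
\re\langle A\phi,\phi\rangle_{H^1}=-\|\sqrt a\,A\phi\|_{L^2}^2 .
\end{equation}
The operator $1-A=m(P+a-i)$ is onto, by the Lax--Milgram lemma and elliptic regularity. Hence $A$ generates a contraction semigroup $S(t)$ on $H^1$. Its adjoint in $H^1$ is $S(t)^*\phi=\overline{S(t)\bar\phi}$, so all the estimates for $S(t)$ hold for $S(t)^*$ as well. For every real $s$, the map $A:H^{s+2}\to H^s$ is an isomorphism. By conjugation with powers of $A$ and interpolation, $S(t)$ is a bounded semigroup on every $H^s$.

Let $x_n\in M$ and $h_n\to0^+$, and identify $T_{x_n}M$ isometrically with $\R^3$. We write
$$
D_n\phi(y)=h_n^{1/2}\phi\big(\exp_{x_n}(h_ny)\big),\qquad |y|<r_0/h_n .
$$
For $\psi\in C_c^\infty(\R^3)$ and $n$ large, $\psi_n$ denotes the function supported near $x_n$ with $D_n\psi_n=\psi$. Thus $\|\psi_n\|_{H^k}\lesssim h_n^{1-k}$ for $k\geq0$. The following two results are proved in Appendix \ref{apB}.

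\begin{proposition}[Smoothing]\label{smoothing}
There is $\gamma>0$ such that, for all $s\in\R$, $\sigma\geq0$ and $t>0$,
$$
\|S(t)\phi\|_{H^{s+\sigma}}\le C_{s,\sigma}\,t^{-\sigma}e^{-\gamma t}\|\phi\|_{H^s}.
$$
\end{proposition}

\begin{proposition}[Extinction]\label{extinction}
If $\psi\in C_c^\infty(\R^3)$ and $t_n/h_n^2\to+\infty$, then
$$
h_n^{1/2}\|S(t_n)\psi_n\|_{L^\infty}+h_n^{3/2}\|\nabla S(t_n)\psi_n\|_{L^\infty}\longrightarrow0 .
$$
\end{proposition}

\subsection{Bilinear estimates}

\begin{definition}
Let $N\geq1$, and suppose that $\|\phi\|_{H^s}\le C_sN^s$ for all $s\in\R$. We call $S(t-t_0)\phi$, $t\geq t_0$, a \emph{forward $N$-wave}, and $S(t_0-t)^*\phi$, $t\le t_0$, a \emph{backward $N$-wave}.
\end{definition}

In this subsection, constants may depend on the $C_s$, but not on $N$ or $t_0$. Time integrals are taken over the interval where the waves involved are defined. An $N$-wave $v$ of either kind satisfies
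\begin{equation}\label{waveeq}
i\partial_tv-Pv=\pm a\,\partial_tv .
\end{equation}
For $j\in\mathbb Z$, the function $v^{(j)}=N^{-2j}\partial_t^jv$ is again an $N$-wave, where $\partial_t^{-1}$ stands for $A^{-1}$ or $-(A^*)^{-1}$. We shall use three properties of waves:
\begin{gather}
\|v\|_{L^\infty H^s}+N^{1/2}\|v\|_{L^2H^s}\lesssim N^s,\label{W1}\\
N\|\sqrt a\,v\|_{L^2L^2}+\|\sqrt a\,\nabla v\|_{L^2L^2}+N^{-1}\|\sqrt a\,\partial_tv\|_{L^2L^2}\lesssim1,\label{W2}\\
|\nabla^kv(t,x)|^2\lesssim N^{3+2k}\sum_{j=0}^{k+1}\int_{B(x,\,r_0/(8N))}|v^{(j)}(t,y)|^2\,dy .\label{W3}
\end{gather}
Proposition \ref{smoothing} gives $\|v(t)\|_{H^s}\lesssim N^s(1+N|t-t_0|)^{-1}$, whence \eqref{W1}. The first and third terms in \eqref{W2} are bounded by integrating \eqref{diss} for $v^{(-1)}$ and $v$. The second is then bounded by means of $\int a|\nabla v|^2\le\int a|v||\Delta v|+C\int|v|^2$ and \eqref{waveeq}. Finally, \eqref{W3} is the interior elliptic estimate for $(N^{-2}A)^{k+1}$, or its conjugate, on the ball rescaled to unit size.

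\begin{proposition}\label{bilinear}
Let $v$ be an $N$-wave and $w$ an $N'$-wave, with $N\le N'$. For $j,k\geq0$,
\begin{equation}\label{bil}
\big\||\nabla^jv|\,|\nabla^kw|\big\|_{L^2L^2}\lesssim N^{j+1}N'^{\,k-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
We split the proof into three steps.

\step{Step 1. The weight.}
We work on $M\times M$, with Laplacian $\mathbf\Delta$, in the region $d=d(x,y)\le3r_0$. Put $r=r_0/N$ and $\rho=(d^2+r^2)^{1/2}$. Let $\tau$ be the parallel transport from $x$ to $y$, and let $\Xi=(X,Y)$ be a tangent vector. The first and second variation formulas give
$$
|\nabla(\tfrac12d^2)\cdot\Xi|\le d\,|Y-\tau X|,\qquad \Hess(\tfrac12d^2)(\Xi,\Xi)\geq|Y-\tau X|^2-Cd^2|\Xi|^2 .
$$
Since $\Hess\rho=\rho^{-1}\Hess(\frac12d^2)-\rho^{-3}\nabla(\frac12d^2)^{\otimes2}$, it follows that
\begin{equation}\label{hess}
\Hess\rho\,(\Xi,\Xi)\geq r^2\rho^{-3}|Y-\tau X|^2-C|\Xi|^2 .
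\end{equation}
The smooth function $\sigma=d^2$ satisfies $|\nabla\sigma|^2=8\sigma$ and $\mathbf\Delta\sigma=12+\beta$, where $\beta$ is smooth and $O(d^2)$. Thus $\mathbf\Delta\Phi(\sigma)=8\sigma\Phi''+12\Phi'+\beta\Phi'$ for a function $\Phi$ of one variable. The first two terms are twice the Euclidean Laplacian of $\Phi(|z|^2)$, $z\in\R^3$. The Euclidean bilaplacian of $(|z|^2+r^2)^{1/2}$ is $-15r^4(|z|^2+r^2)^{-7/2}$, so
\begin{equation}\label{bilap}
-\mathbf\Delta^2\rho=60\,r^4\rho^{-7}+O(\rho^{-1}),\qquad|\mathbf\Delta\rho|\lesssim\rho^{-1}\lesssim N .
\end{equation}
Let $\varrho=\chi(d)\rho$, where $\chi$ is smooth, equal to $1$ on $[0,2r_0]$ and supported in $[0,3r_0]$.

\step{Step 2. The Morawetz identity.}
The function $W=v(t,x)w(t,y)$ solves $i\partial_tW+\mathbf\Delta W-2W=G$, with
$$
G=\pm a(x)\partial_tv(x)\,w(y)\pm a(y)v(x)\,\partial_tw(y).
$$
Therefore $\mathcal I(t)=2\im\int\overline W\,\nabla\varrho\cdot\nabla W$ satisfies
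$$
\mathcal I'=\int4\Hess\varrho\,(\nabla W,\nabla\overline W)-\mathbf\Delta^2\varrho\,|W|^2+2\re\int\overline G\,(2\nabla\varrho\cdot\nabla W+\mathbf\Delta\varrho\,W).
$$
By \eqref{W1}, $|\mathcal I|\lesssim N'$, and the spacetime integral of $|\nabla W|^2+N|W|^2$ is $O(N')$. This bounds the errors in \eqref{hess} and \eqref{bilap}, and those due to $\chi$. In each term of $G$, we estimate the factors depending on the same variable as $a$ by \eqref{W2}, and the other factors in $L^\infty L^2$. The spacetime integral of $|G|(|\nabla W|+N|W|)$ is then at most a constant times
$$
\|\sqrt a\,\partial_tv\|\big(\|\sqrt a\,\nabla v\|+N'\|\sqrt a\,v\|\big)+\|\sqrt a\,\partial_tw\|\big(\|\sqrt a\,\nabla w\|+N\|\sqrt a\,w\|\big)\lesssim N',
$$
the norms being those of $L^2L^2$. Write
$$
Q_r(F_1,F_2)=\iiint_{d(x,y)<r}|F_1(t,x)|^2|F_2(t,y)|^2\,dx\,dy\,dt .
$$
Integrating the identity in time, we obtain
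\begin{equation}\label{mor}
Q_r(v,w)\lesssim\frac{N'}{N^3},\qquad\iiint_{d<r}|v(x)\nabla w(y)-w(y)\tau\nabla v(x)|^2\lesssim\frac{N'}N .
\end{equation}

\step{Step 3. Conclusion.}
By \eqref{W3} and the first bound in \eqref{mor}, applied to the waves $v^{(j)}$, we have $Q_{r/2}(\nabla v,w)\lesssim N'/N$. The second bound now gives
\begin{equation}\label{mor2}
Q_{r/2}(v,\nabla w)+Q_{r/2}(v,w)\lesssim N'/N .
\end{equation}
The same holds for $\tilde w=w^{(-1)}$, which satisfies $P\tilde w=(i\mp a)N'^2w$. Fix $x$, and let $\theta$ be a cutoff supported in $B(x,r/2)$, equal to $1$ on $B(x,r/4)$, with $|\nabla\theta|\lesssim N\le N'$. Multiply the last equation by $\theta^2\bar w$, integrate by parts and take the imaginary part. By Young's inequality,
$$
N'^2\int\theta^2|w|^2\lesssim\int_{B(x,r/2)}|\nabla\tilde w|^2+|\tilde w|^2+|\nabla w|^2+|w|^2 .
$$
With \eqref{mor2}, this proves $Q_{r/4}(v,w)\lesssim(NN')^{-1}$ for every pair of waves. Applying \eqref{W3} to both factors, we bound the square of the left-hand side of \eqref{bil} by
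$$
CN^{3+2j}N'^{\,2k}\sum_{l\le j+1,\ l'\le k+1}Q_{r/4}(v^{(l)},w^{(l')})\lesssim N^{2+2j}N'^{\,2k-1}.\qedhere
$$
\end{proof}

Take $w=v$ in \eqref{bil} and use $\|\phi\|_{L^\infty}\lesssim\|\phi\|_{L^4}^{1/4}\|\phi\|_{W^{1,4}}^{3/4}$. Together with \eqref{W3}, this gives
\begin{equation}\label{lin}
\|\nabla^jv\|_{L^4L^4}\lesssim N^{j+1/4},\qquad\|\nabla^jv\|_{L^4L^\infty}\lesssim N^{j+1},\qquad\|v\|_{L^\infty L^\infty}\lesssim N^{3/2}.
\end{equation}
To sum the $L^4L^\infty$ bound over frequencies we need an off-diagonal gain. It comes from the fact that, for short times, a product of two waves is almost a solution.

\begin{lemma}\label{gain}
If $v$ is a forward $N$-wave and $w$ a forward $N'$-wave, with $N\le N'$, then
$$
\|vw\|_{L^2L^\infty}\lesssim(N/N')^{1/4}NN'.
$$
\end{lemma}

\begin{proof}
Let $\|\phi\|_Y=N'\|\phi\|_{L^2}+N'^{-1}\|\phi\|_{H^2}$. A dyadic spectral decomposition of $\phi$ and \eqref{lin} give $\|S(t)\phi\|_{L^4L^\infty}\lesssim\|\phi\|_Y$. Put $\ell=(NN')^{-1}$ and
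$$
G=(\partial_t-A)(vw)=-m(2\nabla v\cdot\nabla w+vw).
$$
By \eqref{bil}, $\|vw\|_{L^2Y}+\ell\|G\|_{L^2Y}\lesssim NN'^{1/2}$. Divide the common time interval into consecutive intervals $I_0,I_1,\dots$ of length $\ell$. For $k\geq1$, write Duhamel's formula from a time in $I_{k-1}$ and average over this time:
$$
\|vw\|_{L^2(I_k;L^\infty)}\le\ell^{1/4}\|vw\|_{L^4(I_k;L^\infty)}\lesssim\ell^{-1/4}\big(\|vw\|_{L^2(I_{k-1};Y)}+\ell\|G\|_{L^2(I_{k-1}\cup I_k;Y)}\big).
$$
Summing the squares, these intervals contribute $O(\ell^{-1/4}NN'^{1/2})$ to the norm, which is the required bound. On $I_0$, \eqref{lin} gives $\|vw\|_{L^2L^\infty}\lesssim\ell^{1/4}N^{3/2}N'$, which is the same quantity.
\end{proof}

\subsection{Strichartz estimates}
For an interval $I=[t_0,t_1]$ of length at most $1$, let $X(I)$ be the Banach space of those $u\in C(I;H^1)$ for which
$$
\|u\|_{X(I)}=\|u(t_0)\|_{H^1}+\|(\partial_t-A)u\|_{L^1(I;H^1)}<\infty,
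$$
and let $\|u\|_{Z(I)}=\|u\|_{L^{10}(I\times M)}$. Note that $\|u\|_{X(J)}\le\|u\|_{X(I)}$ if $J\subset I$.

For $N\in\{1,2,4,\dots\}$, let $\Pi_N=\mathbf 1_{[N^2,4N^2)}(P)$. Given $u\in X(I)$ and $G=(\partial_t-A)u$, write $u=\sum_Nu_N$, with
\begin{equation}\label{pieces}
u_N(t)=S(t-t_0)\Pi_Nu(t_0)+\int_{t_0}^tS(t-s)\Pi_NG(s)\,ds .
\end{equation}
By Minkowski's inequality, $c_N=\|u_N\|_{X(I)}$ satisfies $\sum c_N^2\le\|u\|^2_{X(I)}$. The function $u_N$ is a superposition of forward $N$-waves, extended by zero before their starting times, with total weight $c_N/N$. Hence \eqref{lin} gives
\begin{equation}\label{piece1}
\|u_N\|_{L^4L^4}\lesssim N^{-3/4}c_N,\qquad\|u_N\|_{L^qL^\infty}\lesssim N^{\frac12-\frac2q}c_N\quad(4\le q\le\infty).
\end{equation}
If $u'$ is a second function, with pieces $u'_{N'}$ and constants $c'_{N'}$, then
\begin{equation}\label{piece2}
\|u_N\nabla u'_{N'}\|_{L^2L^p}\lesssim N'\max(N,N')^{-3/p}c_Nc'_{N'}\qquad(2\le p\le\infty).
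\end{equation}
Indeed, the case $p=2$ is \eqref{bil}, the case $p=\infty$ follows from \eqref{lin}, and the other cases follow by H\"older's inequality.

\begin{proposition}\label{strichartz}
With constants independent of $I$,
\begin{gather}
\|u\|_{L^\infty H^1}+\|u\|_{L^4L^\infty}+\|u\|_Z\lesssim\|u\|_X,\label{str}\\
\|u^1u^2\nabla u'\|_{L^2L^2}\lesssim\|u^1\|_X\|u^2\|_X\|u'\|_X,\label{tri}\\
\|f(u)-f(\tilde u)\|_{L^1H^1}\lesssim(\|u\|_Z+\|\tilde u\|_Z)(\|u\|_X+\|\tilde u\|_X)^3\|u-\tilde u\|_X .\label{nonlin}
\end{gather}
\end{proposition}

\begin{proof}
By Lemma \ref{gain} and Schur's test,
$$
\|u\|_{L^4L^\infty}^2=\|u^2\|_{L^2L^\infty}\lesssim\sum_{N\le N'}(N/N')^{1/4}c_Nc_{N'}\lesssim\|u\|_X^2 .
$$
Since $\|u\|_Z^{10}\le\|u\|^4_{L^4L^\infty}\|u\|^6_{L^\infty L^6}$, \eqref{str} follows.

Consider now products of pieces of norm one in $X$, and let $N_{\min}$ and $N_{\max}$ be the extreme frequencies in the product. By symmetry, let $N_1\geq N_2\geq N_3$. From \eqref{piece2} with $p=2$ and \eqref{piece1} with $q=\infty$,
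\begin{equation}\label{tripiece}
\|u^1_{N_1}u^2_{N_2}\nabla u'_{N'}\|_{L^2L^2}\lesssim N'N_{\max}^{-3/2}N_2^{1/2}\le(N_{\min}/N_{\max})^{1/2}.
\end{equation}
From \eqref{piece2} with $p=5/2$ and \eqref{piece1} with $q=4$ and $q=20/3$,
$$
\|u^1_{N_1}u^2_{N_2}u^3_{N_3}\nabla u'_{N'}\|_{L^{10/9}L^{5/2}}\lesssim N'N_{\max}^{-6/5}N_3^{1/5}\le(N_{\min}/N_{\max})^{1/5}.
$$
In both cases the sum over the intermediate frequencies costs a power of $1+\log(N_{\max}/N_{\min})$, and Schur's test applies to the extreme ones. This proves \eqref{tri} and
\begin{equation}\label{quad}
\|u^1u^2u^3\nabla u'\|_{L^{10/9}L^{5/2}}\lesssim\|u^1\|_X\|u^2\|_X\|u^3\|_X\|u'\|_X .
\end{equation}
Finally, with $\mu=|u|+|\tilde u|$,
$$
|\nabla(f(u)-f(\tilde u))|\lesssim\mu^4|\nabla(u-\tilde u)|+\mu^3|u-\tilde u||\nabla\tilde u| .
$$
We place one factor $\mu$ in $L^{10}L^{10}$ and use \eqref{quad} for the others. As $|I|\le1$, the term without derivatives is bounded by $C\|\mu\|_Z^4\|u-\tilde u\|_Z$. This gives \eqref{nonlin}.
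\end{proof}

The last result of this section finds a concentration whenever the $Z$ norm is not small. We write $\phi_{x,h}$ for the mean value of $\phi$ on $B(x,h)$.

\begin{lemma}\label{inverse}
Let $|J|\le r_0^2$, $u\in X(J)$ and
$$
\beta=\sup\big\{h^{1/2}|u(t)_{x,h}|:\ t\in J,\ x\in M,\ 0<h^2\le|J|\big\}.
$$
Then $\|u\|_{Z(J)}^{10}\lesssim\beta^4\|u\|_{X(J)}^6$.
\end{lemma}

\begin{proof}
We may assume $\beta>0$. Let $\lambda\geq\lambda_0=2\beta|J|^{-1/4}$ and $h=(2\beta/\lambda)^2$. Then $|u(t)_{x,h}|\le\lambda/2$ for all $x$. By Poincar\'e's inequality, the $L^2$ norm of $x\mapsto\phi(x)-\phi_{x,h}$ is $O(h\|\nabla\phi\|_{L^2})$. Hence
$$
|\{|u(t)|>\lambda\}|\lesssim\lambda^{-2}h^2\|\nabla u(t)\|_{L^2}^2\lesssim\beta^4\lambda^{-6}\|\nabla u(t)\|^2_{L^2}.
$$
Integrating against $\lambda^9\,d\lambda$ for $\lambda\le\|u(t)\|_{L^\infty}$, we get
$$
\|u(t)\|_{L^{10}}^{10}\lesssim\lambda_0^4\|u(t)\|_{L^6}^6+\beta^4\|\nabla u(t)\|_{L^2}^2\|u(t)\|_{L^\infty}^4 .
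$$
It remains to integrate over $J$ and use \eqref{str}.
\end{proof}

\section{Nonlinear concentration and global existence}\label{sec3}
From now on we use the local theory of Appendix \ref{apA}. The aim of this section is the following result.

\begin{theorem}\label{global}
Every solution of \eqref{damped} extends to $[0,+\infty)$. If $E(u_0)\le E_0$, then $\|u\|_{X([t,t+1])}\le C(E_0)$ for all $t\geq0$, and
\begin{equation}\label{smoothbound}
\sup_{t\geq1}\|\partial_t^ju(t)\|_{H^k}\le C(E_0,j,k)\qquad\text{for all }j,k\geq0 .
\end{equation}
\end{theorem}

\subsection{The limit equations}
A solution which concentrates at a point where $a=a_0$ is described by
\begin{equation}\label{limit}
\partial_sU=m_0(\Delta U-f(U))\quad\text{on }I\times\R^3,\qquad m_0=(a_0-i)^{-1},
\end{equation}
with the flat Laplacian. Let $\mathcal E(U)=\int\frac12|\nabla U|^2+\frac16|U|^6$. For $a_0=0$ we rely on the following theorem.

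\begin{theorem}[\cite{CKSTT}]\label{ckstt}
For $U_0\in\dot H^1(\R^3)$, the equation $i\partial_sU+\Delta U=|U|^4U$ has a global solution in $C(\R;\dot H^1)\cap L^{10}(\R\times\R^3)$ with $U(0)=U_0$. It is unique in this class on any time interval, its energy is constant, and its $L^{10}$ norm is bounded by a nondecreasing function of $\mathcal E(U_0)$.
\end{theorem}

\begin{lemma}\label{euclid}
Let $a_0\geq0$, and let $U\in C(I;L^2_{loc})\cap L^{10}(I\times\R^3)$ solve \eqref{limit}, with $\sup_I\mathcal E(U)\le E_0$ and $f(U)\in L^1(I;\dot H^1)$. Then Duhamel's formula holds, $\mathcal E(U(s))$ is nonincreasing, and $\|U\|_{L^{10}(I\times\R^3)}\le C(E_0,a_0)$.
\end{lemma}

\begin{proof}
Solutions of the linear equation are unique in $L^\infty\dot H^1$, as one sees by testing against Schwartz solutions of the adjoint equation. Hence Duhamel's formula holds and $U\in C(I;\dot H^1)$. If $a_0=0$, apply Theorem \ref{ckstt}. If $a_0>0$, then $\re m_0>0$. Since $f(U)\in L^2L^2$, the Fourier transform shows that $\Delta U$ and $\partial_sU$ belong to $L^2L^2$ on compact intervals. As $\re\langle-\Delta U,f(U)\rangle_{L^2}\geq0$,
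$$
-\frac d{ds}\mathcal E(U)=\re m_0\,\|\Delta U-f(U)\|_{L^2}^2\geq\re m_0\,\|U\|^{10}_{L^{10}}.\qedhere
$$
\end{proof}

We shall not need any uniformity of this bound as $a_0\to0$.

\subsection{Counting the concentrations}

\begin{definition}
A \emph{frame} is a sequence $(t_n,x_n,h_n)$ in $[0,+\infty)\times M\times(0,+\infty)$ with $h_n\to0$. Two frames are \emph{equivalent} if
$$
\frac{h_n}{h'_n}+\frac{h'_n}{h_n}+\frac{|t_n-t'_n|}{h_n^2}+\frac{d(x_n,x'_n)}{h_n}
$$
is bounded, and \emph{orthogonal} if this quantity tends to infinity.
\end{definition}

We begin with a Bessel inequality for the linear flow.

\begin{lemma}\label{bessel}
Let $(\theta^j_n,x^j_n,h^j_n)$, $1\le j\le J$, be pairwise orthogonal frames. Let $\psi^j\in C_c^\infty(\R^3)$ with $\|\psi^j\|_{\dot H^1}=1$, and let $\psi_n^j$ be its rescaling at $(x^j_n,h^j_n)$. If $\|\phi_n\|_{H^1}\le R$, then
$$
\limsup_{n\to\infty}\Big|\sum_{j=1}^J\langle S(\theta^j_n)\phi_n,\psi^j_n\rangle_{H^1}\Big|\le R\sqrt J .
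$$
\end{lemma}

\begin{proof}
After extraction and relabeling, $\theta^1_n\le\dots\le\theta^J_n$. For $l<j$, we claim that
$$
\langle S(\theta^j_n-\theta^l_n)\psi^l_n,\psi^j_n\rangle_{H^1}\longrightarrow0 .
$$
Pairing $L^2$ with $H^2$ bounds this quantity by $C\min(h^l_n/h^j_n,h^j_n/h^l_n)$, so we may suppose that the two scales are comparable. If $(\theta^j_n-\theta^l_n)/(h^j_n)^2\to\infty$, the claim follows from Proposition \ref{extinction} and $\|P\psi^j_n\|_{L^1}\lesssim(h^j_n)^{1/2}$. If this ratio is bounded, then $d(x^j_n,x^l_n)/h^j_n\to\infty$. In that case $S(t)\psi^l_n$, rescaled at $(x^j_n,h^j_n)$, converges in $C_{loc}([0,+\infty);L^2_{loc})$ along a subsequence. The limit solves $\partial_sV=m_0\Delta V$ in $L^\infty\dot H^1$ with $V(0)=0$, so it vanishes. This proves the claim.

Let $y_l=\sum_{j\geq l}S(\theta^j_n-\theta^l_n)^*\psi^j_n$. Then $y_l=\psi^l_n+S(\theta_n^{l+1}-\theta_n^l)^*y_{l+1}$ for $l<J$. Since $S(t)^*$ is a contraction, the claim gives $\|y_l\|_{H^1}^2\le1+\|y_{l+1}\|_{H^1}^2+o(1)$. Thus $\|y_1\|^2_{H^1}\le J+o(1)$, and the sum in the statement equals $\langle S(\theta^1_n)\phi_n,y_1\rangle_{H^1}$.
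\end{proof}

\begin{proposition}\label{apriori}
For every $E_0$ there are $T_0\in(0,1]$ and $C_0$ such that every solution of \eqref{damped} on $[0,T]$, with $T\le T_0$ and $E(u_0)\le E_0$, satisfies $\|u\|_{Z([0,T])}\le C_0$.
\end{proposition}

\begin{proof}
Suppose not. Then there are solutions $u_n$ on $[0,T_n]$, of energy at most $E_0$, such that $T_n\to0$ and $\|u_n\|_{Z([0,T_n])}\to\infty$. Put $R=\sqrt{2E_0}$, so that $\|u_n(t)\|_{H^1}\le R$. Below, $c$ denotes positive constants which depend only on $E_0$ and $(M,g,a)$.

\step{Step 1. Extraction of frames and limits.}
Let $\eta=\eta(R)$ be given by Lemma \ref{smallZ}. Starting from $0$, cut consecutive intervals $J^k_n=[T^{k-1}_n,T^k_n]$ with $\|u_n\|_{Z(J^k_n)}=\eta$. For each $k\geq1$, this interval exists when $n$ is large. We have $\|u_n\|_{X(J^k_n)}\le2R$, and so
\begin{equation}\label{XK}
\|u_n\|_{X([0,T^K_n])}\le2KR\qquad\text{for every }K .
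\end{equation}
Lemma \ref{inverse} provides, for each $k$, a frame $(t^k_n,x^k_n,h^k_n)$ such that
\begin{equation}\label{bubble}
t^k_n\in J^k_n,\qquad(h^k_n)^2\le|J^k_n|,\qquad(h^k_n)^{1/2}\,|u_n(t^k_n)_{x^k_n,h^k_n}|\geq c .
\end{equation}
By a diagonal extraction, any two of these frames are equivalent or orthogonal, and all the limits below exist. We shall prove that each equivalence class is finite and that there are finitely many classes. This is a contradiction.

Fix $k$ and drop it from the notation of the frame. Extend $u_n$ to $t\in\R$ as a continuous function, constant on each side of $[0,T_n]$, and put $U_n(s)=D_nu_n(t_n+h_n^2s)$. Then $U_n$ is bounded in $L^\infty H^1_{loc}$ and, by the equation, $\partial_sU_n$ is bounded in $L^\infty H^{-1}_{loc}$. Hence $U_n$ is $\frac12$-H\"older continuous with values in $L^2_{loc}$, with constants independent of $k$ and of large $n$. By the theorems of Rellich and Ascoli, $U_n\to U^k$ in $C_{loc}(\R;L^5_{loc})$, and $\mathcal E(U^k(s))\le E_0$.

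For $K\geq k$, let $I^k_K$ be the limit of the intervals $h_n^{-2}([0,T^K_n]-t_n)$. On it, $U^k$ solves \eqref{limit} with $a_0=\lim a(x_n)$. The norms $\|u\|_{L^{10}L^{10}}$ and $\|\nabla f(u)\|_{L^1L^2}$ are scale invariant. So \eqref{XK}, lower semicontinuity and Fatou's lemma show that Lemma \ref{euclid} applies to $U^k$ on $I^k_K$. By \eqref{bubble} and the H\"older continuity,
\begin{equation}\label{lower}
\|U^k(s)\|_{L^2(B(0,1))}\geq c\qquad\text{for }|s|\le c .
\end{equation}

\step{Step 2. Each class is finite.}
The limit of $h_n^{-2}(J^k_n-t_n)$ contains $0$ and has length at least $1$. By \eqref{lower}, the integral of $|U^k|^{10}$ over this time interval is at least $c$. If $k'$ is equivalent to $k$, then $U^{k'}$ is obtained from $U^k$ by a translation, an isometry and a dilation, all of which preserve the $L^{10}$ norm. The intervals $J^{k'}_n$ have disjoint interiors. Hence the number of indices $k'\le K$ equivalent to $k$ is at most
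$$
c^{-1}\|U^k\|^{10}_{L^{10}(I^k_K\times\R^3)}\le c^{-1}C(E_0,a_0)^{10},
$$
and this bound does not depend on $K$.

\step{Step 3. Each class is seen by the linear flow.}
We claim that there is $\eps_0>0$, independent of $k$, with the following property. There exist a frame $(\theta_n,x_n,h_n)$ equivalent to the $k$-th one and a function $\psi\in C_c^\infty(\R^3)$ with $\|\psi\|_{\dot H^1}=1$, such that
\begin{equation}\label{seen}
\lim_{n\to\infty}\re\langle S(\theta_n)u_n(0),\psi_n\rangle_{H^1}\geq\eps_0 .
\end{equation}
We use repeatedly that, if $\phi_n$ is bounded in $H^1$ and $D_n\phi_n\to\Phi$ in $L^2_{loc}$, then $\langle\phi_n,\psi_n\rangle_{H^1}\to\langle\Phi,\psi\rangle_{\dot H^1}$.

Write $U=U^k$ and $s_-=-\lim t_n/h_n^2\in[-\infty,0]$. By \eqref{lower}, the monotonicity of $\mathcal E(U)$ and Sobolev's inequality, there is $\eps_0>0$, independent of $k$, such that
\begin{equation}\label{past}
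\|U(s)\|_{\dot H^1}\geq3\eps_0\qquad\text{for all real }s\in[s_-,0].
\end{equation}
If $s_-$ is finite, then $D_nu_n(0)\to U(s_-)$, and \eqref{seen} holds with $\theta_n=0$.

Let $s_-=-\infty$, and let $V(s)$ be the limit of $D_nS(t_n+h_n^2s)u_n(0)$. It is enough to prove that
\begin{equation}\label{UV}
\|U(s)-V(s)\|_{\dot H^1}\le\|f(U)\|_{L^1((-\infty,s);\dot H^1)},\qquad s\le0 .
\end{equation}
Indeed, \eqref{past} then gives $\|V(s)\|_{\dot H^1}\geq2\eps_0$ for some $s$, and we take $\theta_n=t_n+h_n^2s$.

Fix $s'<s\le0$ and $\psi\in C_c^\infty(\R^3)$. Put $\theta_n=t_n+h_n^2s$, $\theta'_n=t_n+h_n^2s'$ and $w_n(t)=S(\theta_n-t)^*\psi_n$. By the compactness argument of Step 1 and linear uniqueness, $D_nS(\theta_n-\theta'_n)u_n(\theta'_n)$ converges to $e^{(s-s')m_0\Delta}U(s')$. The distance from this limit to $U(s)$ in $\dot H^1$ is bounded by the right-hand side of \eqref{UV}. On the other hand, Duhamel's formula on $[0,\theta_n']$ gives
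$$
\big\langle V(s)-e^{(s-s')m_0\Delta}U(s'),\psi\big\rangle_{\dot H^1}=\lim_{n\to\infty}\int_0^{\theta'_n}\langle mf(u_n),w_n\rangle_{H^1}\,dt .
$$
So \eqref{UV} follows if this limit tends to $0$ as $s'\to-\infty$.

In the rest of this step, time norms are taken on $[0,\theta'_n]$, and constants may depend on $k$ and $\psi$, but not on $n$ or $s'$. The last integral is at most a constant times
$$
\|f(u_n)\|_{L^1L^2}\|w_n\|_{L^\infty H^1}+\|u_n^2\nabla u_n\|_{L^2L^2}\|u_n^2\nabla w_n\|_{L^2L^2}\lesssim T_n^{1/2}+\|u_n^2\nabla w_n\|_{L^2L^2},
$$
by \eqref{XK}, \eqref{str} and \eqref{tri}. Decompose $u_n$ as in \eqref{pieces}, and $w_n$ into the terms $S(\theta_n-t)^*\Pi_{N'}\psi_n$. Put $[N]=\max(Nh_n,(Nh_n)^{-1})$, so that $\|\Pi_{N'}\psi_n\|_{H^1}\lesssim[N']^{-1}$. Estimate \eqref{tripiece} remains valid here, because Proposition \ref{bilinear} allows backward waves. Since $[N_1]$ and $[N_2]$ are at most $[N']N_{\max}/N_{\min}$, the term of $u_n^2\nabla w_n$ with frequencies $(N_1,N_2,N')$ has norm
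$$
\lesssim(N_{\min}/N_{\max})^{1/2}[N']^{-1}\le[N_1]^{-1/4}[N_2]^{-1/4}[N']^{-1/2}.
$$
For $\Lambda\geq1$, the terms with $[N_1]>\Lambda$ or $[N_2]>\Lambda$ therefore contribute $O(\Lambda^{-1/4})$. By \eqref{piece1}, the sum of the pieces of $u_n$ with $[N]\le\Lambda$ is $O((\Lambda h_n)^{3/4})$ in $L^4L^4$. Consequently,
$$
\|u_n^2\nabla w_n\|_{L^2L^2}\lesssim\Lambda^{-1/4}+\Lambda^{3/2}\sup_{t\geq(s-s')h_n^2}h_n^{3/2}\|\nabla S(t)^*\psi_n\|_{L^\infty}.
$$
By Proposition \ref{extinction}, the upper limit in $n$ of this supremum tends to $0$ as $s'\to-\infty$. Since $\Lambda$ is arbitrary, \eqref{UV} and \eqref{seen} are proved.

\step{Step 4. There are finitely many classes.}
Given $J$ distinct classes, Step 3 yields $J$ pairwise orthogonal frames satisfying \eqref{seen}. Lemma \ref{bessel} gives $J\eps_0\le R\sqrt J$, that is, $J\le R^2/\eps_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
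The equation is autonomous and the energy is nonincreasing. Thus Proposition \ref{apriori} bounds the $Z$ norm on every interval of length at most $1$ contained in the lifespan. Lemma \ref{smallZ} gives global existence and the bound in $X$. Proposition \ref{regularity}, applied on $[t-1,t]$, gives \eqref{smoothbound}.
\end{proof}

\section{Exponential stabilizability: Proof of Theorem \ref{main}}\label{sec4}

\subsection{Trajectories without dissipation}
We call $u$ a \emph{complete trajectory} if it solves the equation in \eqref{damped} on $\R\times M$ and $\partial_t^ju\in L^\infty(\R;H^k)$ for all $j,k\geq0$. Write $|u|_s=\sup_{t\in\R}\|u(t)\|_{H^s}$.

\begin{lemma}\label{analytic}
If $u$ is a complete trajectory, there is $\rho_0>0$ such that $\sum_k\rho_0^k|\partial_t^ku|_2/k!<\infty$.
\end{lemma}

\begin{proof}
Let $u_k=\partial_t^ku$ and $f_k=\partial_t^kf(u)$. Since $u_k$ is bounded and $S(t)$ decays,
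$$
u_k(t)=-\int_{-\infty}^tS(t-s)\,mf_k(s)\,ds,
$$
and Proposition \ref{smoothing} gives $|u_k|_{5/2}\le C|f_k|_2$. The equation gives $|u_k|_0\le C(|u_{k-1}|_2+|f_{k-1}|_2)$. By interpolation, for all $\eps>0$ and $k\geq1$,
$$
|u_k|_2\le\eps|f_k|_2+C_\eps(|u_{k-1}|_2+|f_{k-1}|_2).
$$
Let $Y_K(\rho)=\sum_{k\le K}\rho^k|u_k|_2/k!$ and $y=|u|_2$, which we may suppose positive. As $H^2$ is an algebra, Leibniz's formula gives $\sum_{k\le K}\rho^k|f_k|_2/k!\le CY_K^5$. Therefore
$$
Y_K\le y+C\eps Y_K^5+C_\eps\rho\,(Y_K+Y_K^5),
$$
with constants independent of $K$. Choose $\eps$, and then $\rho_0$, so that the right-hand side is less than $2y$ when $Y_K=2y$ and $\rho\le\rho_0$. Since $Y_K$ is continuous and $Y_K(0)=y$, we get $Y_K(\rho_0)<2y$ for all $K$.
\end{proof}

The next result is in the spirit of the uniqueness theorems of Tataru \cite{Tataru} and of Robbiano and Zuily \cite{RZ}. Our equation also contains the conjugate of the unknown, so we give a direct proof. It uses only the classical elliptic Carleman estimate \cite[Chapter VIII]{Hormander}, which we recall. Let $\varphi_0$ be real and smooth, with $\nabla\varphi_0(x_1)\neq0$, and let $\varphi=e^{\beta\varphi_0}-1$ with $\beta$ large. Then there is a neighborhood $\mathcal V$ of $x_1$ such that
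\begin{equation}\label{carleman}
\lambda^{3/2}\|e^{\lambda\varphi}\phi\|_{L^2}\le C\|e^{\lambda\varphi}\Delta\phi\|_{L^2}
\end{equation}
for all large $\lambda$ and all $\phi\in H^2$ with compact support in $\mathcal V$.

\begin{proposition}\label{rigidity}
A complete trajectory with $a\,\partial_tu\equiv0$ is identically zero.
\end{proposition}

\begin{proof}
The function $z=\partial_tu$ vanishes on $\R\times\omega$ and solves
$$
\Delta z=-i\partial_tz+(1+3|u|^4)z+2|u|^2u^2\bar z .
$$
Fix $t_0\in\R$, put $\rho=\rho_0/4$, and let $\zeta_k=\rho^k\partial_t^kz(t_0)/k!$. By Lemma \ref{analytic} and Leibniz's formula,
\begin{equation}\label{system}
\|\zeta_k\|_{H^2}\le C2^{-k},\qquad|\Delta\zeta_k|\le\frac{k+1}\rho|\zeta_{k+1}|+\sum_{j\le k}\nu_j|\zeta_{k-j}|,
\end{equation}
where the numbers $\nu_j\geq0$ are summable.

Let $\mathcal O\supset\omega$ be the largest open set on which all the $\zeta_k$ vanish, and suppose that $\mathcal O\neq M$. Since $M$ is connected, there is a ball $B(x_0,r)\subset\mathcal O$, with $r<r_0$, whose boundary contains a point $x_1\notin\mathcal O$. We use \eqref{carleman} with
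$$
\varphi_0=r^2-d(\cdot,x_0)^2-d(\cdot,x_1)^2 .
$$
Let $\chi\in C_c^\infty(\mathcal V)$ be equal to $1$ near $x_1$. We have $\varphi(x_1)=0$, while $\varphi\le-\kappa$ on $\supp\nabla\chi\setminus B(x_0,r)$ for some $\kappa>0$. By \eqref{carleman} and \eqref{system}, the numbers $y_k=\|e^{\lambda\varphi}\chi\zeta_k\|_{L^2}$ satisfy
$$
\lambda^{3/2}y_k\le C\Big((k+1)y_{k+1}+\sum_{j\le k}\nu_jy_{k-j}+2^{-k}e^{-\kappa\lambda}\Big).
$$
Sum over $k<K=\lfloor\lambda^{5/4}\rfloor$. Since $K=o(\lambda^{3/2})$, the terms on the right which contain $y_0,\dots,y_{K-1}$ are absorbed when $\lambda$ is large. Moreover $Ky_K\le CKe^{C\lambda}2^{-K}\le e^{-\kappa\lambda}$. Hence $\sum_{k<K}y_k\le Ce^{-\kappa\lambda}$. Letting $\lambda\to\infty$, we see that every $\zeta_k$ vanishes on $\{\chi=1\}\cap\{\varphi>-\kappa\}$. This set is a neighborhood of $x_1$, which contradicts $x_1\notin\mathcal O$.

Thus $\partial_tu\equiv0$ and $Pu+f(u)=0$. Multiplying by $\bar u$ and integrating gives $u=0$.
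\end{proof}

\subsection{Decay of the energy}

\begin{proof}[Proof of Theorem \ref{main}]
In view of Theorem \ref{global} and Appendix \ref{apA}, only \eqref{decay} remains to be proved.

\step{Step 1. Uniform convergence to zero.}
We claim that $E(u(t))\to0$ as $t\to\infty$, uniformly for $E(u_0)\le E_0$. Otherwise there are $\eps>0$ and solutions $u_n$ with $E(u_n(0))\le E_0$ and $E(u_n(2n^2+1))\geq\eps$. Divide $[1,2n^2+1]$ into $n$ intervals of length $2n$, choose one on which the dissipation is smallest, and translate it to $[-n,n]$. On this interval $u_n$ obeys the bounds \eqref{smoothbound}, and
$$
E(u_n(t))\geq\eps,\qquad\int_{-n}^n\int_Ma|\partial_tu_n|^2\,dx\,dt\le E_0/n .
$$

We show that $\|u_n\|_{L^\infty([0,T]\times M)}\to0$ for each $T$. If not, $|u_n(t_n,x_n)|\geq c>0$ along a subsequence, with $t_n\in[0,T]$. When $M=\R^3$, we translate $x_n$ to the origin. After extraction, the translates of $(g,a)$ converge in $C^\infty_{loc}$ to a pair which still satisfies Assumptions \ref{H1} and \ref{H2}, since geodesics converge with the metrics. In both cases a subsequence of $u_n$ converges in $C^\infty_{loc}$ to a nonzero complete trajectory without dissipation. This contradicts Proposition \ref{rigidity}.

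Since $\|f(u)\|_{H^1}\le C\|u\|_{L^\infty}^4\|u\|_{H^1}$, Duhamel's formula and Proposition \ref{smoothing} now give $\|u_n(T)\|_{H^1}\le Ce^{-\gamma T}\sqrt{E_0}+o(1)$. For $T$ large this contradicts $E(u_n(T))\geq\eps$.

\step{Step 2. The exponential rate.}
By Step 1, \eqref{smoothbound} and interpolation,
\begin{equation}\label{H2decay}
\|u(t)\|_{H^2}\longrightarrow0\quad\text{as }t\to\infty,\text{ uniformly for }E(u_0)\le E_0 .
\end{equation}
So, given $\delta>0$, there is $t_1=t_1(E_0,\delta)$ such that $\|u(t)\|_{L^\infty}^4\le\delta$ for $t\geq t_1$. For such $t$,
$$
\|u(t)\|_{H^1}\le Ce^{-\gamma(t-t_1)}\|u(t_1)\|_{H^1}+C\delta\int_{t_1}^te^{-\gamma(t-s)}\|u(s)\|_{H^1}\,ds .
$$
If $C\delta\le\gamma/2$, Gronwall's lemma gives $\|u(t)\|^2_{H^1}\le Ce^{-\gamma(t-t_1)}\|u(t_1)\|^2_{H^1}$. The energy is nonincreasing, and it is comparable to $\|u\|_{H^1}^2$ on $\{E\le E_0\}$. This proves \eqref{decay}.
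\end{proof}

\section{Exact controllability: Proof of Theorem \ref{control}}\label{sec5}
After the substitution $w=e^{it}u$, the equation to be controlled is
\begin{equation}\label{open}
i\partial_tu-Pu-f(u)=F .
\end{equation}
Its solutions are unique. Indeed, two solutions with the same $F$ satisfy
$$
\frac d{dt}\|u-\tilde u\|^2_{L^2}\le C(\|u\|_{L^\infty}^4+\|\tilde u\|_{L^\infty}^4)\|u-\tilde u\|_{L^2}^2,
$$
and Gronwall's lemma applies. We first treat small data in $H^2$, by Russell's principle \cite{Russell}.

\begin{lemma}\label{localcontrol}
There are $T_1,\delta>0$ such that, if $\|\phi\|_{H^2}\le\delta$, equation \eqref{open} has a solution $u\in C([0,T_1];H^2)$ with $u(0)=\phi$ and $u(T_1)=0$, for some $F\in C([0,T_1];L^2)$ vanishing outside $\omega$.
\end{lemma}

\begin{proof}
Choose $T_1$ so that $S(T_1)^*S(T_1)$ has norm at most $1/2$ on $H^2$. For $G\in C([0,T_1];H^2)$ and $v_0\in H^2$, put
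$$
v(t)=S(t)v_0-\int_0^tS(t-s)\,mG(s)\,ds,\qquad y(t)=-S(T_1-t)^*v(T_1).
$$
Then $u=v+y$ satisfies
$$
i\partial_tu-Pu-G=a\,\partial_t(v-y),\qquad u(T_1)=0 .
$$
Since $1-S(T_1)^*S(T_1)$ is invertible, exactly one $v_0$ gives $u(0)=\phi$. This defines a bounded linear map $u=\mathcal L(\phi,G)$ with values in $C([0,T_1];H^2)$. As $H^2$ is an algebra, $u\mapsto\mathcal L(\phi,f(u))$ is a contraction of a small ball when $\phi$ is small. Its fixed point is the required solution, with $F=a\,\partial_t(v-y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{control}]
Start from a state of norm at most $R$ and use the control $F=a\,\partial_tu$, which is in $L^2L^2$ by \eqref{energy}. By \eqref{H2decay}, the solution has $H^2$ norm at most $\delta$ at a time $T_2$ which depends only on $R$. Lemma \ref{localcontrol} brings it to zero at time $T_1+T_2$, and it stays there with $F=0$.

Let $T\geq T_R=2(T_1+T_2)$. Apply this construction on $[0,T/2]$ to $w_0$ and to $\overline{e^{-iT}w_1}$, obtaining $(u,F)$ and $(u',F')$. On $[T/2,T]$, continue $(u,F)$ by $(\overline{u'}(T-t),\overline{F'}(T-t))$, which also solves \eqref{open}. Then $w=e^{it}u$ goes from $w_0$ to $w_1$, with the control $e^{it}F$.
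\end{proof}

\appendix

\section{The Cauchy problem}\label{apA}

\subsection{Existence}
If $u$ is a solution of \eqref{damped} on a compact interval $I$, then $f(u)\in L^1(I;H^1)$, so $u\in X(I)$ when $|I|\le1$. Conversely, $X(I)\subset L^4(I;L^\infty)$ by \eqref{str}.

\begin{proposition}\label{local}
For every $u_0\in H^1$, system \eqref{damped} has a unique maximal solution. If $u$ and $\tilde u$ are solutions on $I=[t_0,t_1]$ with norms at most $R$ in $X(I)$, then
\begin{equation}\label{lipschitz}
\|u-\tilde u\|_{X(I)}\le C(R)\|u(t_0)-\tilde u(t_0)\|_{H^1}.
\end{equation}
\end{proposition}

\begin{proof}
Let $v=S(t)u_0$ and $\Phi(u)=v-\int_0^tS(t-s)\,mf(u(s))\,ds$. By \eqref{str} and \eqref{nonlin}, the Lipschitz constant of $\Phi$ on the ball $\|u-v\|_{X([0,T])}\le\eps$ is at most
$$
C(\|v\|_{Z([0,T])}+\eps)(\|u_0\|_{H^1}+\eps)^3,
$$
and $\|\Phi(v)-v\|_X\le C\|v\|_{Z([0,T])}\|u_0\|_{H^1}^4$. If $\eps$, and then $T$, are small, $\Phi$ is a contraction of this ball. To prove \eqref{lipschitz}, divide $I$ into $C(R)$ intervals on which the $Z$ norms of $u$ and $\tilde u$ are small compared with $R^{-3}$, and apply \eqref{nonlin} on each of them. Uniqueness follows.
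\end{proof}

\subsection{Regularity and continuation}

\begin{proposition}\label{regularity}
Let $0<\delta\le T\le1$, and let $u$ be a solution with $\|u\|_{X([0,T])}\le R$. Then
$$
\sup_{\delta\le t\le T}\|\partial_t^ju(t)\|_{H^k}\le C(R,\delta,j,k)\qquad\text{for all }j,k\geq0 .
$$
Moreover, every solution satisfies \eqref{energy}.
\end{proposition}

\begin{proof}
All bounds below depend only on $R$, $\delta$ and the order of differentiation. If $u$ is bounded in the algebra $H^s$, $s>3/2$, on an interval, then Duhamel's formula and Proposition \ref{smoothing} bound it in $H^{s+1/2}$ away from the left endpoint. By iteration and the equation, all the derivatives are then bounded away from that endpoint.

Proposition \ref{smoothing} also gives $\int_0^T\|u\|_{H^{7/4}}\,dt\lesssim R$. Hence $u(t_0)$ is bounded in $H^{7/4}$ for some $t_0\le\delta/4$. By a contraction in $C_tH^{7/4}$ and uniqueness, this bound persists for a short time, depending only on $R$ and $\delta$. By the first paragraph, $\partial_tu$ is bounded in $H^1$ near some $t_1\le\delta/2$. Apply \eqref{lipschitz} to $u$ and $u(\cdot+\eps)$ on $[t_1,T-\eps]$, and let $\eps\to0$. This bounds $\partial_tu$ in $L^\infty((t_1,T);H^1)$.

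In particular, $G=Pu+f(u)=(i-a)\partial_tu$ is bounded in $L^2$. Testing with $\theta\bar u$, where $\theta=\min(|u|,n)^4$, gives
$$
\int\theta|u|^6\le\|G\|_{L^2}\|\theta u\|_{L^2}\le\|G\|_{L^2}\Big(\int\theta|u|^6\Big)^{1/2}.
$$
Letting $n\to\infty$, we get $\|f(u)\|_{L^2}\le\|G\|_{L^2}$. So $u$ is bounded in $H^2$ on $(t_1,T)$, and the first paragraph gives the estimate. For $t>0$, identity \eqref{energy} is obtained by multiplying the equation by $\partial_t\bar u$. It extends to $t=0$ by continuity.
\end{proof}

\begin{lemma}\label{smallZ}
For each $R>0$ there is $\eta>0$ such that a solution on $J=[t_0,t_1]$, $|J|\le1$, with $\|u(t_0)\|_{H^1}\le R$ and $\|u\|_{Z(J)}\le\eta$, satisfies $\|u\|_{X(J)}\le2R$. If a maximal solution has a finite lifespan $[0,T^*)$, then $u\notin L^{10}([0,T^*)\times M)$.
\end{lemma}

\begin{proof}
By \eqref{nonlin}, the continuous function $y(t)=\|u\|_{X([t_0,t])}$ satisfies $y\le R+C\eta y^4$, and $y(t_0)\le R$. This gives the first assertion. If the $L^{10}$ norm is finite up to $T^*<\infty$, the first assertion and \eqref{energy} show that $f(u)\in L^1((0,T^*);H^1)$. Then $u(t)$ has a limit in $H^1$ at $T^*$, and Proposition \ref{local} extends the solution.
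\end{proof}

\section{Propagation results for the damped linear equation}\label{apB}
We use the standard pseudodifferential and semiclassical calculus; see \cite{Zworski}. The principal symbol of $-A$ is $q+ip$, where
$$
q=\frac{a}{1+a^2}|\xi|_g^2,\qquad p=\frac1{1+a^2}|\xi|_g^2 .
$$
Both proofs rest on one observation. If $B$ has a real principal symbol $b$, then $[B,A]$ has principal symbol $\{p,b\}-i\{q,b\}$. The contribution of the damping $q$ is purely imaginary, so it does not appear at leading order in $\re\langle[B,A]v,Bv\rangle$.

\begin{proof}[Proof of Proposition \ref{smoothing}]
We split the proof into two steps.

\step{Step 1. Gain of regularity.}
We use an escape function, as in Doi \cite{Doi}. Let $\gamma_{x,\xi}$ be the unit speed geodesic issued from $x$ in the direction $\xi$, and put
$$
\kappa(x,\xi)=\int_0^L\Big(1-\frac sL\Big)a(\gamma_{x,\xi}(s))\,ds,\qquad b=e^{-\kappa}.
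$$
These functions are homogeneous of degree $0$, with bounded derivatives on $|\xi|_g=1$. The derivative of $\kappa$ along the unit speed geodesic flow is
$$
\frac1L\int_0^La(\gamma_{x,\xi}(s))\,ds-a(x)\geq c-a(x),
$$
with $c>0$, by Assumption \ref{H2} and because $a$ is Lipschitz. Also $\{p-|\xi|_g^2,b\}=O(a|\xi|)$. By Young's inequality, with a new $c>0$,
$$
b\{p,b\}\le-c|\xi|+Ca^2|\xi| .
$$
Let $B$ have order $0$ and principal symbol $b$, and let $v=S(t)\phi$ with $\phi\in H^3$. By \eqref{diss}, applied to $Bv$,
$$
\frac d{dt}\|Bv\|_{H^1}^2\le2\re\langle P[B,A]v,Bv\rangle_{L^2}.
$$
The right-hand side is the quadratic form of an operator of order $3$ with principal symbol $2|\xi|^2b\{p,b\}$. G\aa rding's inequality gives
$$
\frac d{dt}\|Bv\|_{H^1}^2+c\|v\|_{H^{3/2}}^2\le C\|aPv\|_{H^{-1/2}}^2+C\|v\|_{H^1}^2 .
$$
By \eqref{diss}, $\int_0^1\|aPv\|^2_{L^2}\,dt\lesssim\|\phi\|_{H^1}^2$. Hence $\int_0^1\|v\|_{H^{3/2}}^2\,dt\lesssim\|\phi\|_{H^1}^2$. As $S(t)$ is bounded on $H^{3/2}$, we obtain $\|S(t)\phi\|_{H^{3/2}}\lesssim t^{-1/2}\|\phi\|_{H^1}$ for $t\le1$. Conjugation with powers of $A$ and interpolation give the same gain from every $H^s$. By the semigroup property and a further interpolation, the norm of $S(t)$ from $H^s$ to $H^{s+\sigma}$ is $O(t^{-\sigma})$ for $t\le1$.

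\step{Step 2. Exponential decay.}
It remains to prove exponential decay on $H^1$, since this transfers to every $H^s$ in the same way. By Step 1, $S(t)$ is norm continuous for $t>0$. For such a semigroup, the part of the spectrum of $A$ in any right half-plane is bounded, and the growth bound equals the spectral bound \cite[Theorem II.4.18 and Corollary IV.3.11]{EN}. So it suffices to show that no point $i\tau$, $\tau\in\R$, belongs to the spectrum.

Suppose that one does. Then $\tau\neq0$, as $A$ is invertible. Being a boundary point of the spectrum, $i\tau$ is an approximate eigenvalue: there are $v_n$ with $\|v_n\|_{H^1}=1$ and $(A-i\tau)v_n\to0$ in $H^1$. By \eqref{diss}, $\sqrt a\,v_n\to0$ in $L^2$, and then $(P+\tau)v_n\to0$ in $L^2$. We shall show that $v_n\to0$ in $L^2$, which contradicts $\langle Pv_n,v_n\rangle_{L^2}=1$.

By Aronszajn's theorem \cite{Aronszajn}, a solution of $(P+\tau)v=0$ on a connected open set is zero if it vanishes on a nonempty open subset. If $M$ is closed, this and Rellich's theorem finish the proof. Let $M=\R^3$, and choose $L'>2$ so that every Euclidean ball of radius $L'-1$ meets $\{a\geq\alpha\}$. For each $\eps>0$ there is $C_\eps$ such that, for Euclidean balls with any center $x$,
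$$
\|v\|_{L^2(B(x,1))}\le\eps\|v\|_{H^1(B(x,L'))}+C_\eps\big(\|(P+\tau)v\|_{L^2(B(x,L'))}+\|av\|_{L^2(B(x,L'))}\big).
$$
Indeed, take a sequence of counterexamples with left-hand side $1$, and translate it to the origin. After extraction, the coefficients converge smoothly and the functions converge weakly in $H^1$. The limit is a nonzero solution of the limiting equation which vanishes on an open set, and this is impossible. Squaring the inequality and integrating in $x$, we obtain $\limsup\|v_n\|_{L^2}\le C\eps$ for every $\eps>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{extinction}]
We have $\|S(t)\psi_n\|_{H^k}\lesssim h_n^{1-k}$ for all $k\geq0$. By interpolation on balls of radius $h_n$, it is enough to show that, for every sequence $y_n\in M$,
\begin{equation}\label{nomass}
h_n^{-1}\|S(t_n)\psi_n\|_{L^2(B(y_n,h_n))}\longrightarrow0 .
\end{equation}
We may suppose $\psi\neq0$ and pass to subsequences. Let $\delta_n=t_n/h_n$. Proposition \ref{smoothing} and the embedding $L^{6/5}\subset H^{-1}$ give
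$$
\|S(t_n)\psi_n\|_{L^2}\lesssim t_n^{-1}\|\psi_n\|_{L^{6/5}}\lesssim h_n/\delta_n,
$$
which proves \eqref{nomass} if $\delta_n\to\infty$. So let $\delta_n\to\delta\in[0,+\infty)$. In particular $t_n\to0$.

\step{Step 1. Rescaling.}
Put $g_n=\delta_n^{-2}g$ and $\hbar=h_n/\delta_n=h_n^2/t_n\to0$. Let $\|\cdot\|$ be the norm of $L^2(M,g_n)$, and let $v_n(s)$ be the multiple of $S(t_ns)\psi_n$ with $\|v_n(0)\|=1$. Then $\|v_n(s)\|\lesssim1$ and
$$
\partial_sv_n=t_nAv_n=\hbar\,m\Delta_{g_n}v_n-t_nmv_n .
$$
We must show that the mass of $v_n(1)$ in the $g_n$-ball of center $y_n$ and radius $\hbar$ tends to zero.

If $\delta=0$, we use normal coordinates for $g_n$ at $x_n$. If $\delta>0$ and $M=\R^3$, we translate $x_n$ to the origin. In all cases, after extraction, $(g_n,a)$ converges in $C^\infty_{loc}$ to a pair $(g_\infty,a_\infty)$ on a complete manifold $M_\infty$, and $x_n\to x_\infty$. Either $y_n\to y_\infty$, or $y_n$ leaves every compact set. The data $v_n(0)$ are a fixed bump at scale $\hbar$. Their semiclassical measure $\mu_0$ is therefore a probability measure on the fiber $T^*_{x_\infty}M_\infty$, with density proportional to $|\widehat\psi|^2$.

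\step{Step 2. Almost no trajectory arrives at a given point at a given time.}
Let $p$ and $q$ now refer to $(g_\infty,a_\infty)$. The Hamiltonian flow $\Phi_s$ of $p$ is the geodesic flow of the complete metric $(1+a_\infty^2)g_\infty$, run at a speed proportional to the length of the covector. Let $\pi$ be the projection on the base, and put
$$
\mathcal N=\{\xi\in T^*_{x_\infty}M_\infty:\ \pi\Phi_1(x_\infty,\xi)=y_\infty\},
$$
with $\mathcal N=\emptyset$ if $y_n$ escapes. A nonconstant geodesic passes through $y_\infty$ at a discrete set of times. Hence the closed set $\mathcal N$ meets every ray from the origin in a discrete set, and $\mu_0(\mathcal N)=0$.

Given $\eps>0$, we can thus choose $b_0\in C_c^\infty(T^*M_\infty;[0,1])$ with $\int(1-b_0)^2\,d\mu_0\le\eps^2$, such that, for $b_s=b_0\circ\Phi_{-s}$, the compact set $\pi(\supp b_1)$ stays at a positive distance from $y_n$ for large $n$.

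\step{Step 3. Propagation.}
Let $B_s=1-\Op_\hbar(b_s)$, $0\le s\le1$. We use a left quantization with kernels supported in a fixed compact set, so that $\Op_\hbar(b_s)$ acts on functions on $M$ for large $n$, and its range is supported in $\pi(\supp b_s)$. Since $a\geq0$ has a bounded Hessian, $|\nabla m|\lesssim|\nabla a|\lesssim\sqrt a$. Therefore
$$
\re\langle A\phi,\phi\rangle_{L^2}\le-\int\re m\,|\nabla\phi|^2+\int|\nabla m||\nabla\phi||\phi|\le C\|\phi\|_{L^2}^2 .
$$
The volume of $g_n$ is a constant multiple of that of $g$, so
$$
\frac d{ds}\|B_sv_n\|^2\le Ct_n+2\re\big\langle(\partial_sB_s+[B_s,t_nA])v_n,B_sv_n\big\rangle .
$$
Since $\partial_sb_s=-\{p,b_s\}$ and the coefficients converge,
$$
\partial_sB_s+[B_s,t_nA]=i\Op_\hbar(\{q,b_s\})+o(1)
$$
in operator norm, uniformly in $s$. The symbol $i(1-b_s)\{q,b_s\}$ is purely imaginary, so the real part above is $o(1)$. It follows that
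$$
\limsup_{n\to\infty}\|B_1v_n(1)\|^2\le\lim_{n\to\infty}\|B_0v_n(0)\|^2=\int(1-b_0)^2\,d\mu_0\le\eps^2 .
$$
For large $n$ we have $B_1v_n(1)=v_n(1)$ on the ball of center $y_n$ and radius $\hbar$. As $\eps$ is arbitrary, \eqref{nomass} follows.
\end{proof}

\end{document}
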